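# The Sharp Cost of Strongly Incomplete Information in Contract Design for Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— A federated learning server must pay users whose training costs and communication delays are private. If it knows only the distribution of these types, its contract design problem is non-convex. Ding, Fang, and Huang analyzed a one-item contract for this case. They placed its cost gap to complete information between a lower bound that decays exponentially in the number $N$ of users and an upper bound that does not tend to zero. This paper determines the smallest gap over all feasible contracts, for discrete and continuous type distributions. It equals an explicit index $\Lambda$ up to a relative error $O(\Lambda+1/N)$, which tends to zero for every fixed distribution. A water-filling contract attains this value. For finitely many types and large $N$, one item is exactly optimal. In general, one item enlarges the gap by an asymptotic factor of at most $4/3$, and $k$ items by at most $1+(\pi^2/48+o(1))/k^2$. Both constants are tight.**

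***Index Terms*— Federated learning, contract theory, information asymmetry, water-filling, menu size.**

## I. Introduction

### A. Background and Motivations

Users of a federated learning platform differ in what training costs them and in how quickly they can upload updates. The server observes neither. It therefore announces a deadline and a menu of data sizes and rewards, and each user picks an item.

Ding, Fang, and Huang [1] solved this design problem, for IID data, when the server knows how many users have each type. They call information *strongly incomplete* if the server knows only the type distribution. The amount of data collected is then random. A contract aimed at the best users is cheap but has an unreliable yield, while a broad contract is reliable but expensive.

For this scenario, [1] leaves the optimal contract undetermined and studies Two-Part Uniform (TPU) contracts, which have one nonzero item. Its main guarantee [1, Theorem 3] bounds their cost gap to complete information. The two bounds do not identify the order of the gap, and the lower bound does not apply to other contracts. Three questions remain:

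- *How much must strongly incomplete information cost the server?*
- *Which contract attains this cost?*
- *How much is lost by offering only one item, or only a few?*

### B. Contributions

- *The gap of the best contract.* Theorem 1 gives matching upper and lower bounds over all feasible contracts, including the leading constant. The error bound does not depend on the number of types, their probabilities, or the correlation between cost and delay.
- *A sharp form of the TPU bound.* Theorem 2 replaces the bounds of [1, Theorem 3] by the exact leading term. It also gives a one-dimensional criterion for choosing which users to serve.
- *An exact solution for finitely many types.* Theorem 3 shows that, for all large $N$, serving one preferred type is optimal among all feasible contracts.
- *Tight guarantees for small menus.* Theorem 4 finds the worst-case factor $4/3$ for one item and the sharp asymptotic factor for $k$ items.

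### C. Related Work

To our knowledge, the bounds of [1] are the best available for this problem. Later contract designs study other features, such as data quality [2], network pricing [3], and models as rewards [4]. Hu, Wainwright, and Bates [5] buy data under a similar loss through a scoring auction. There a provider's quantity depends on the other bids, which a menu does not allow.

Simple contracts have constant-factor guarantees in several single-supplier models [6]–[8]. These include Rogerson's factor $3/4$ for uniform types and quadratic effort cost [6]. Losses of order $1/k^2$ for $k$ service classes, and the link between menus and quantization, are also known [9], [10]. Those results concern total surplus or revenue. Ours concern a vanishing gap caused by the random total supply of many users.

We borrow several ideas. Lemma 1 is Myerson's ironing [11] in quantile form [12]. The quadratic program of Lemma 2 is of a kind familiar from minimax linear estimation [13]. Random dual multipliers are standard in stochastic optimization (e.g., [14]). The proof of the factor $4/3$ follows the extremal-distribution method used for anonymous pricing [15]. The main new step is a product-form multiplier (Lemma 4) that bounds every contract despite the non-convex loss. Table I compares the results.

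**TABLE I. Results under strongly incomplete information**

| | [1] | This paper |
|---|---|---|
| Types | Finitely many | Any compact support |
| Lower bound covers | TPU contracts | All feasible contracts |
| Gap of a fixed TPU contract | Between $e^{-\Theta(N)}$ and $\Theta(1)$ | Exact $1/N$ term |
| Optimal contract | Open | Sharp gap; exact for finite types and large $N$ |
| TPU gap over optimal gap | No bound | Asymptotically at most $4/3$ (tight) |

## II. System Model

We use the IID-data model of [1] and allow more general type distributions.

### A. Users' Types

There are $N$ users. A type $(\theta,t)$ consists of a marginal data cost $\theta$ and a communication time $t$. Types are drawn independently from a known distribution with compact support in $(0,\infty)^2$.

### B. Contract Formulation and Users' Payoff

A contract specifies a deadline $\tau$, called $t_{\max}$ in [1]. It also assigns to each type, measurably, an item $(s,r)\in[0,\infty)^2$: a data size and a reward per round. Training lasts for time $T$, so there are $D=T/\tau$ rounds.

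Types with $t\le\tau$ are *eligible*, and the others get the zero item. An eligible user's payoff from an item is $r-\theta s$. A contract is *feasible* if each eligible type weakly prefers its own item to the zero item (individual rationality, IR) and to every other item (incentive compatibility, IC).

### C. Server's Cost

If user $n$ takes $(s_n,r_n)$, the server's expected cost is

$$W=\mathbb E\Big[\gamma_2D\sum_n r_n+\gamma_1\min\Big\{\Big(D\sum_n s_n\Big)^{-1/2}+\frac\tau T,\ C\Big\}\Big].$$

Here $\gamma_1,\gamma_2>0$ weight accuracy loss and payment, and $C$ is the loss without training. We choose the unit of cost so that $\gamma_1C=1$. Put

$$b(t)=\frac{\gamma_1t}{T},\qquad w(\theta)=3\Big(\frac{\gamma_1^2\gamma_2\theta}{4}\Big)^{1/3},\qquad G(\theta,t)=b(t)+w(\theta).$$

The function $G$ is the preference criterion of [1]. Its minimum $G^*$ over the support is the complete information cost when all types are available [1, Lemma 2 and Theorem 1].

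*Assumption 1:* For some $\eta\in(0,1/3]$, every type has $w(\theta)\ge\eta$, and $G^*\le1-\eta$.

Every instance with $G^*<1$ satisfies this for some $\eta$. If $G^*\ge1$, training is not worthwhile even under complete information. Unless stated otherwise, $K$, $\varepsilon_0$, and the constants in $O(\cdot)$ are positive and depend only on $\eta$. The value of $K$ may change from line to line.

## III. Contract Design Under Strongly Incomplete Information

The following is Problem 3 of [1], measured from the benchmark $G^*$.

*Problem 1:* Find $\Delta^*=\inf W-G^*$, where the infimum is over all feasible contracts.

We first eliminate the rewards. We then solve a quadratic version of what remains, and finally bound its error in both directions.

### A. Optimal Rewards

Fix a deadline with $P=\Pr(t\le\tau)>0$. For $0<q\le P$, define

$$F_\tau(c)=\Pr(\theta\le c,\ t\le\tau),\qquad v(q)=\min\{c:F_\tau(c)\ge q\},\qquad \underline\theta=v(0+).$$

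Let $R(q)=qv(q)$ with $R(0)=0$, and let $\bar R$ be its greatest convex minorant on $[0,P]$. Using right derivatives, define the scaled virtual cost

$$\psi_\tau(u)=\frac{2N}{3}\Big(\frac{\bar R'(u)}{\underline\theta}-1\Big)\ \text{ for }u<P,\qquad \psi_\tau(u)=\infty\ \text{ for }u\ge P.$$

At unit price $\underline\theta$, the ideal total amount of data is $X=(\gamma_1/(2\gamma_2\underline\theta))^{2/3}$. A user's *share* is his data size in units of $X/(ND)$.

*Definition 1:* A *market* is a triple $(b,w,\psi)$ with $b\ge0$, $w\ge\eta$, and $a:=b+w-G^*\ge0$, where $\psi:(0,1)\to[0,\infty]$ is nondecreasing and finite near $0$. A *share function* is a nonincreasing $x:(0,1)\to[0,\infty)$. Its cost is

$$\mathcal W(x)=\frac w3\,\mathbb Ex+\frac{w}{2N}\,\mathbb E[\psi x]+\mathbb Ef(Y),$$

where

$$Y=\frac1N\sum_{n=1}^Nx(U_n),\qquad f(y)=\min\Big\{b+\frac{2w}{3\sqrt y},\,1\Big\}.$$

The $U_n$ are independent and uniform on $(0,1)$. Functions on $(0,1)$ are treated as random variables, and $0\cdot\infty=0$.

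The market of deadline $\tau$ is $(b(\tau),w(\underline\theta),\psi_\tau)$. In it, a share function is *admissible* if it is bounded, vanishes on $[P,1)$, and is constant on each open interval where $\psi_\tau$ is constant.

***Lemma 1:*** *In the market of deadline $\tau$:*

*(a) Every feasible contract with this deadline has $W\ge\mathcal W(x)$, where $x$ is the nonincreasing rearrangement of a user's share.*

*(b) For every admissible $x$, some feasible contract has $W=\mathcal W(x)$. It has no more nonzero items than $x$ has positive values.*

Appendix I proves the lemma. The contract in (b) buys shares in layers. With $q_\ell=\Pr(x>\ell)$, the layer at height $\ell$ is bought from the cheapest eligible types of total probability $q_\ell$, at price $v(q_\ell)$ per unit of data.

### B. The Water-Filling Contract

For a share function of mean one, define

$$J(x)=2\,\mathbb E[\psi x]+\operatorname{Var}x.$$

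The first term measures overpayment, and the second measures supply risk. Let $M\ge1$ be the unique solution of $\mathbb E(M-\psi)^+=1$, and put

$$x^*=(M-\psi)^+,\qquad J^*=2M-1-\mathbb E[x^{*2}].$$

***Lemma 2:*** *We have $J^*\ge M-1$. Every share function of mean one satisfies*

$$J(x)=J^*+\mathbb E(x-x^*)^2+2\,\mathbb E[(\psi-M)^+x].$$

*Proof:* The inequality follows from $\mathbb E[x^{*2}]\le M\,\mathbb Ex^*=M$. For the identity, substitute $\psi=M-x^*+(\psi-M)^+$ into $J$. ∎

Thus $x^*$ minimizes $J$. It is admissible in the market of each deadline, and we call the resulting contract the *water-filling contract*. The *index* of a market is $a+wJ^*/(4N)$. For deadline $\tau$, it is

$$\Lambda(\tau)=G(\underline\theta,\tau)-G^*+\frac{w(\underline\theta)}{4N}J^*.$$

Let $\Lambda=\inf_\tau\Lambda(\tau)$, over deadlines with $P>0$. With finitely many types, computing $\Lambda$ takes one convex hull and one piecewise linear equation for each delay.

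### C. The Minimum Cost Gap

The next three lemmas hold in every market. Their proofs are in Appendices II and III.

***Lemma 3:*** *Let $x$ be a share function with $\mathbb Ex=1$ and $\sup x\le1+J(x)<\infty$. Put $\lambda=a+wJ(x)/(4N)$. Then*

$$\mathcal W(x)-G^*\le\lambda+K\lambda(\lambda+1/N).$$

A Taylor expansion does not give the converse. An arbitrary contract may demand very large shares from rare types, or make use of the flat part of $f$. The following dual bound covers these contracts too.

***Lemma 4:*** *Suppose $a\le\eta/2$. Let $\xi\ge0$ be a measurable function on $(0,1)$ with $\varepsilon:=(\sup\xi+\operatorname{Var}\xi)/N\le\varepsilon_0$. Every integrable share function satisfies*

$$\mathcal W(x)-G^*\ge a+\frac{w}{4N}\Big\{2\,\mathbb E[(\psi-\xi)x]+2\,\mathbb E\xi-\operatorname{Var}\xi\Big\}-K\varepsilon\,\frac{\mathbb E\xi+\operatorname{Var}\xi}{N}.$$

***Lemma 5:*** *Let $\lambda\ge0$ be at most the index of the market. Every share function satisfies*

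$$\mathcal W(x)-G^*\ge\lambda-K\lambda(\lambda+1/N).$$

Together these give the main result.

***Theorem 1:*** *For every $N$ and every type distribution satisfying Assumption 1,*

$$\boxed{\ |\Delta^*-\Lambda|\le K\Lambda\,(\Lambda+1/N).\ }$$

*The water-filling contract with deadline $\tau$ costs at most $G^*+\Lambda(\tau)+K\Lambda(\tau)(\Lambda(\tau)+1/N)$. For each fixed distribution, $\Lambda\to0$ as $N\to\infty$, so $\Delta^*=(1+o(1))\Lambda$.*

Appendix IV completes the proof. The theorem gives a simple design rule. The server chooses a deadline that minimizes, or nearly minimizes, $\Lambda(\tau)$. It then lets the requested data size fall linearly in the user's ironed virtual cost until it reaches zero.

## IV. Contract Design With Few Items

Let $\Delta_k$ be the infimum of $W-G^*$ over feasible contracts with at most $k$ nonzero items. TPU contracts are the case $k=1$.

### A. Two-Part Uniform Contracts

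Consider a TPU contract with deadline $\tau$ that pays $\Theta$ per unit of data and serves a set $\chi$ of types with probability $P_\chi>0$. Let $\Delta W(\chi)$ be its cost at the best data size, minus the benchmark $G(\Theta,\tau)$ for that group.

In our notation, the lower bound of [1, Theorem 3] is $LB=(1-P_\chi)^N(1-b(\tau))$. Its upper bound exceeds $LB+0.033\,w(\Theta)$ for every $N$.

***Theorem 2:*** *(a) For every $N$,*

$$\Delta W(\chi)\le LB+\frac{w(\Theta)}{NP_\chi}.$$

*If $G(\Theta,\tau)\le1-\eta$, then also*

$$\Delta W(\chi)=\frac{w(\Theta)(1-P_\chi)}{4NP_\chi}\Big(1+O\Big(\frac1{NP_\chi}\Big)\Big).$$

*(b) We have $|\Delta_1-\Lambda_1|\le K\Lambda_1(\Lambda_1+1/N)$, where*

$$\Lambda_1=\inf_{c,\tau:\,F_\tau(c)>0}\Big\{G(c,\tau)+\frac{w(c)(1-F_\tau(c))}{4NF_\tau(c)}\Big\}-G^*.$$

See Appendix V for the proof. Part (b) extends the criterion $G$ to strongly incomplete information by adding a penalty for scarcity.

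### B. Finitely Many Types

Suppose there are finitely many distinct types $(\theta_i,t_i)$, with probabilities $p_i>0$. Call type $j$ *preferred* if $G(\theta_j,t_j)=G^*$.

***Theorem 3:*** *For all sufficiently large $N$, a TPU contract serving one preferred type is an exact solution of Problem 1. Moreover,*

$$\Delta^*=\min_{j\text{ preferred}}\frac{w(\theta_j)(1-p_j)}{4Np_j}+O(N^{-2}).$$

*Here the threshold on $N$ and the implied constant depend on the instance.*

Appendix VI contains the proof. By comparison, [1, Proposition 1] describes the best TPU contract in the limit $N\to\infty$. Theorem 3 rules out every other menu at finite $N$.

### C. Worst-Case Performance

When types lie close together, more items do help. Define

$$\rho_k=\lim_{\varepsilon\downarrow0}\ \sup\frac{\Delta_k}{\Delta^*},$$

where the supremum is over all instances that satisfy Assumption 1 and have $\Delta^*>0$ and $\Lambda+1/N\le\varepsilon$.

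***Theorem 4:*** *We have $\rho_1=4/3$ and $\rho_k\le1+\tan^2(\pi/(4k))$ for all $k$. As $k\to\infty$,*

$$\rho_k=1+\frac{\pi^2/48+o(1)}{k^2}.$$

Appendix VII proves the theorem. In a large population, the best TPU contract therefore exceeds the optimal cost by at most about one third of the unavoidable gap.

## V. Numerical Examples

Both examples evaluate the formulas above and involve no simulation.

### A. The Five-Type Instance of [1]

In [1, Section V-A], $\gamma_1=6751.269$ and $\gamma_2=1$. The preferred type has $\theta^{1/3}=2.6$ and probability $0.2$. In the original cost units, it has $w\approx1755$, and Theorem 3 gives $\Delta^*=w/N+O(N^{-2})$.

The upper bound of [1] for this type stays above $58$. At $N=10^4$, the explicit bound of Theorem 2(a) is below $0.88$.

### B. Uniformly Distributed Types

Let types be uniform on a rectangle of area $S$ with lower left corner $(\theta_0,t_0)$, and write $w=w(\theta_0)$. Implied constants here depend on the instance.

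For a deadline $t_0+h$ within the rectangle, $\psi(u)=\beta u$ on $(0,P)$, where $\beta=4NS/(3\theta_0h)$. Water-filling on the whole half-line gives $J^*\ge\frac43\sqrt{2\beta}-1$, with equality if $\sqrt{2/\beta}\le P$. The resulting bound on $\Lambda(\tau)$ is minimized at $h$ of order $N^{-1/3}$, where equality holds for large $N$. Theorem 1 then gives

$$\Delta^*=\Big(\frac{2\gamma_1w^2S}{T\theta_0N}\Big)^{1/3}+O(N^{-2/3}).$$

For a TPU contract with price $\theta_0+d$, the leading terms in Theorem 2(b) are

$$\frac{\gamma_1h}{T}+\frac{wd}{3\theta_0}+\frac{wS}{4Nhd}.$$

Minimizing by the AM–GM inequality gives $\Delta_1/\Delta^*\to(9/8)^{1/3}$. So one item is suboptimal at leading order even for uniform types.

One could instead use the benchmark $\mathbb E\min\{1,\min_nG(\theta_n,t_n)\}$, based on the users actually present. It exceeds $G^*$ by an exponentially small amount in the first example and by $O(N^{-1/2})$ in the second. Both leading terms are unchanged.

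## VI. Conclusion

We have determined the cost of strongly incomplete information to leading order, given a contract that attains it, and found the tight worst-case loss of small menus. The constant $K$ has not been computed, and Theorem 1 is informative only when $\Lambda+1/N$ is small. The exact optimum for small populations and the non-IID problem of [1] remain open.

## Appendix I: Proof of Lemma 1

Call $q\in(0,P]$ a *breakpoint* if it is not interior to an interval on which $\bar R$ is affine. The function $v$ is nondecreasing and left-continuous, so $R$ is lower semicontinuous. Hence $\bar R$ is continuous on $[0,P]$ and equals $R$ at every breakpoint. Also $R(q)\ge\underline\theta q$, which gives $\psi_\tau\ge0$.

If $c$ is an atom of $F_\tau$, then $R$ is linear on $(F_\tau(c-),F_\tau(c)]$. So $\bar R$ is affine there, since otherwise its chord would give a larger convex minorant. Every breakpoint $q$ therefore equals $F_\tau(v(q)-)$ or $F_\tau(v(q))$.

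Write items as $(z,y)$, measuring both data and reward in units of $X/(ND)$. We have $\gamma_1X^{-1/2}=2w/3$ and $\gamma_2\underline\theta X=w/3$. Also $\int_0^\infty\bar R(q_\ell)\,d\ell=\int_0^P\bar R'x$. If a user's share is distributed as $x$, it follows that

$$W=\gamma_2X\,\mathbb Ey+\mathbb Ef(Y),\qquad \mathcal W(x)=\gamma_2X\int_0^\infty\bar R(q_\ell)\,d\ell+\mathbb Ef(Y).\tag{1}$$

*(a)* Let $V(c)$ be the supremum of $y-cz$ over all items, including the zero item. It is convex, nonincreasing, and nonnegative. By feasibility, an eligible type with cost $\theta$ and item $(z,y)$ has $V(\theta)=y-\theta z$, and $-z$ is a subgradient of $V$ at $\theta$.

Let $c_\ell$ be the supremum of the costs of types whose share exceeds $\ell$. By convexity, $-V'>\ell$ almost everywhere on $(\theta,c_\ell)$. Thus

$$y-\theta z\ge\int_\theta^\infty(-V')\ge\int_0^z(c_\ell-\theta)\,d\ell,$$

that is, $y\ge\int_0^zc_\ell\,d\ell$. When $q_\ell>0$, we have $F_\tau(c_\ell)\ge q_\ell$, so $c_\ell\ge v(q_\ell)$. Hence $\mathbb Ey\ge\int R(q_\ell)\,d\ell\ge\int\bar R(q_\ell)\,d\ell$, and (1) proves (a).

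*(b)* By admissibility, each positive $q_\ell$ is a breakpoint. Let $B_\ell$ be the set of eligible types with cost at most $v(q_\ell)$ if this set has probability $q_\ell$. Otherwise let it be the set with cost strictly below $v(q_\ell)$. Put $B_\ell=\emptyset$ if $q_\ell=0$. These sets are nested and have probabilities $q_\ell$. Assign

$$z=\int_0^\infty\mathbf 1_{B_\ell}\,d\ell,\qquad y=\int_0^\infty v(q_\ell)\mathbf 1_{B_\ell}\,d\ell.$$

Each eligible type receives every layer priced above its cost and no layer priced below it. So IR and IC hold. The share is distributed as $x$, and $\mathbb Ey=\int R(q_\ell)\,d\ell=\int\bar R(q_\ell)\,d\ell$. Now apply (1). If $x$ has $k$ positive values, there are at most $k$ distinct nonempty sets $B_\ell$, and hence at most $k$ nonzero items. ∎

## Appendix II: Proof of Lemma 3

We have $w\le G^*+a\le1+\lambda$. If $\lambda>\eta/2$, then $\mathcal W(x)\le w/3+\lambda+1\le K\lambda^2$, as required.

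Now let $\lambda\le\eta/2$, so that $b+w\le1-\eta/2$. The cap in $f(1+d)$ is then inactive for $|d|\le\eta/2$. Use Taylor's theorem on that interval and $0\le f\le1$ outside it. For all $d\ge-1$, this gives

$$f(1+d)\le b+\frac{2w}{3}\Big(1-\frac d2+\frac{3d^2}{8}-\frac{5d^3}{16}\Big)+Kd^4.$$

Take $d=Y-1$, and put $\sigma^2=\operatorname{Var}x/N$ and $m=(1+J(x))/N$. Then

$$|x-1|\le Nm,\qquad \sigma^2\le\min\{m,\,4\lambda/\eta\},\qquad m\le1/N+4\lambda/\eta\le3.$$

By independence, $\mathbb Ed=0$, $\mathbb Ed^2=\sigma^2$, $|\mathbb Ed^3|\le m\sigma^2$, and $\mathbb Ed^4\le m^2\sigma^2+3\sigma^4\le6m\sigma^2$. Therefore

$$\mathcal W(x)\le b+w+\frac{wJ(x)}{4N}+Km\sigma^2\le G^*+\lambda+K\lambda(\lambda+1/N).\qquad∎$$

## Appendix III: Proofs of Lemmas 4 and 5

For $Z>0$ and $y\ge0$, the AM–GM inequality gives $(2y^{-1/2}+Zy)/3\ge Z^{1/3}$. Hence

$$f(y)+\frac w3Zy\ge\min\{b+wZ^{1/3},1\}.\tag{2}$$

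Taking $Z=1$ shows that every share function satisfies

$$\mathcal W(x)-G^*\ge\min\{a,\eta\}\ge0.\tag{3}$$

*Proof of Lemma 4.* Put $\zeta=3\xi/(2N)$, $\bar\zeta=\mathbb E\zeta$, and $\delta=(\zeta-\bar\zeta)/(1+\bar\zeta)$. Define

$$\Pi=\prod_{n=1}^N\big(1+\delta(U_n)\big),\qquad Z=(1+\bar\zeta)\,\Pi>0.$$

The factors of $\Pi$ are independent and have mean one. So $\mathbb E[Z\mid U_n]=1+\zeta(U_n)$, and $\mathbb E[ZY]=\mathbb E[(1+\zeta)x]$ for every $x$. By (2),

$$\mathcal W(x)\ge\frac{w}{2N}\mathbb E[(\psi-\xi)x]+b+w\,\mathbb EZ^{1/3}-\mathbb E\big(b+wZ^{1/3}-1\big)^+.\tag{4}$$

Let $\nu=N\operatorname{Var}\zeta$. The quantities $\bar\zeta$, $\nu$, and $\sup|\delta|$ are $O(\varepsilon)$, and $N\,\mathbb E\delta^2=\nu(1+O(\varepsilon))$. For small $\varepsilon_0$, Taylor's theorem gives

$$\mathbb E(1+\delta)^{1/3}=1-\frac{\nu}{9N}(1+O(\varepsilon)).$$

Apply Bernoulli's inequality to the $N$th power, and multiply by $(1+\bar\zeta)^{1/3}=1+\bar\zeta/3+O(\bar\zeta^2)$. We obtain

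$$\mathbb EZ^{1/3}\ge1+\frac{\bar\zeta}{3}-\frac\nu9-K\varepsilon(\bar\zeta+\nu).\tag{5}$$

It remains to bound the last term of (4). Recall that $b+w\le1-\eta/2$. If $b+wZ^{1/3}>1$, then $Z>1+3\eta/2$, and so $\Pi>1+\eta$ for small $\varepsilon_0$. On this event the excess is at most $Z^{1/3}\le2\Pi\le K(\Pi-1)^4$.

For $j=0,\dots,4$, independence gives

$$\mathbb E\Pi^j=\Big(1+\Big[\binom j2+O(\varepsilon)\Big]\mathbb E\delta^2\Big)^N=1+\binom j2\nu+O(\varepsilon\nu).$$

In the binomial expansion of $\mathbb E(\Pi-1)^4$, the constant terms cancel. So do the terms $\binom j2\nu$, because $6-12+6=0$. The last term of (4) is thus $O(\varepsilon\nu)$. Substituting $\bar\zeta=3\,\mathbb E\xi/(2N)$ and $\nu=9\operatorname{Var}\xi/(4N)$ into (4) and (5) proves the lemma. ∎

*Proof of Lemma 5.* By (3), after enlarging $K$, we may assume that $\lambda+1/N$ is below any chosen constant depending on $\eta$. In particular, assume $\lambda\le\eta/2$. By (3) again, we may assume $a<\lambda$. Put $j=4N(\lambda-a)/w$, which lies in $(0,J^*]$.

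Consider $\xi=\min\{\psi,\mu\}$ for $0\le\mu\le M$. The quantity $2\,\mathbb E\xi-\operatorname{Var}\xi$ is continuous in $\mu$. It is $0$ at $\mu=0$. At $\mu=M$ we have $\xi=M-x^*$, and it is $J^*$. Choose $\mu$ at which it equals $j$.

The function $g=\mu-\xi=(\mu-\psi)^+$ takes values in $[0,\mu]$ and has $\mathbb Eg\le1$. Hence

$$\operatorname{Var}\xi=\operatorname{Var}g\le\mathbb Eg\,(\mu-\mathbb Eg)\le\mathbb E\xi.$$

It follows that $\operatorname{Var}\xi\le\mathbb E\xi\le j$ and $\sup\xi\le\mu=\mathbb E\xi+\mathbb Eg\le j+1$. Since $j/N\le4\lambda/\eta$, Lemma 4 applies with $\varepsilon\le8\lambda/\eta+1/N$. Because $\xi\le\psi$, it gives

$$\mathcal W(x)-G^*\ge a+\frac{wj}{4N}-K\varepsilon\frac jN\ge\lambda-K\lambda(\lambda+1/N).\qquad∎$$

## Appendix IV: Proof of Theorem 1

A contract that almost surely collects no data has gap at least $\eta$. This is at least $\lambda-K\lambda^2$ for every $\lambda$ once $K\ge1/(4\eta)$. For any other contract, the lower bound follows from Lemma 1(a) and Lemma 5 with $\lambda=\Lambda$.

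Lemma 2 gives $\sup x^*\le M\le1+J^*$. So Lemmas 1(b) and 3 give the bound for the water-filling contract. Taking the infimum over $\tau$ gives the upper bound on $\Delta^*$.

Finally, let $(\theta^*,t^*)$ minimize $G$ on the support, and take $\tau=t^*+h$ with $h>0$. Then $P>0$ and $\underline\theta\le\theta^*$. Comparing $x^*$ with $\mathbf 1_{(0,q)}/q$ for $q\le P$ gives

$$\Lambda\le\frac{\gamma_1h}{T}+\frac w3\Big(\frac{v(q)}{\underline\theta}-1\Big)+\frac{w}{4Nq}.$$

Let $N\to\infty$, then $q\to0$, and then $h\to0$. ∎

## Appendix V: Proof of Theorem 2

*(a)* Consider the market $(b(\tau),w(\Theta),\psi)$ with $\psi=0$ on $(0,P_\chi)$ and $\psi=\infty$ elsewhere. Measure shares using $\Theta$ in place of $\underline\theta$. The TPU contract costs exactly $\mathcal W(x)$, where $x$ is a multiple of $\mathbf 1_{(0,P_\chi)}$. In this market, $x^*=\mathbf 1_{(0,P_\chi)}/P_\chi$ and $J^*=(1-P_\chi)/P_\chi$.

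Lemmas 3–5 use only two facts about $G^*$, namely $G^*\le1-\eta$ and $a\ge0$. We may therefore apply Lemmas 3 and 5 with $G(\Theta,\tau)$ in its place. This gives the two-sided estimate.

For the explicit bound, let $n$ be the binomial number of participants, with mean $\mu=NP_\chi$. Shifting the index in the binomial sum gives $\mathbb E\frac1{n+1}\le\mu^{-1}$ and $\mathbb E\frac1{(n+1)(n+2)}\le\mu^{-2}$. For $n\ge1$,

$$\frac1n\le\frac1{n+1}+\frac3{(n+1)(n+2)}.$$

Under $x^*$ we have $Y=n/\mu$. The Cauchy–Schwarz inequality gives

$$\mathbb E[Y^{-1/2};\,n\ge1]\le\sqrt{1+3/\mu}\le1+\frac3{2\mu}.$$

Hence $\mathcal W(x^*)\le G(\Theta,\tau)+LB+w(\Theta)/\mu$.

*(b)* IR forces $P_\chi\le F_\tau(\Theta)$, so the market above has index at least $\Lambda_1$. Lemma 5 gives the lower bound, and contracts that collect no data are handled as in Appendix IV. Conversely, it is feasible to serve all eligible types of cost at most $c$ at price $c$. Lemma 3 then gives the upper bound. ∎

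## Appendix VI: Proof of Theorem 3

Lower $\tau$ to the largest delay not exceeding it, keeping the totals $z_i=Ds_i$ and $y_i=Dr_i$ fixed. This preserves feasibility and does not increase the cost. So only the finitely many deadlines $t_i$ matter. Theorem 2 gives $\Delta_1\to0$. By (3), deadlines with $a>0$ are therefore suboptimal for large $N$, as is collecting no data.

Suppose $a=0$. A cheapest eligible type $j$ must have $t_j=\tau$, since otherwise $G(\theta_j,t_j)<G^*$. So it is unique and preferred. Choose $\delta>0$ such that all other eligible types have cost at least $\theta_j+\delta$.

Take a feasible contract with this deadline, and put

$$m=\sum_{i\ne j}p_iz_i,\qquad \bar z=\max_{i\ne j}z_i,\qquad e=m+p_j\bar z,$$

with $\bar z=0$ if there is no other type. IR gives $y_i\ge(\theta_j+\delta)z_i$ for $i\ne j$. IC for type $j$ then gives $y_j\ge\theta_jz_j+\delta\bar z$.

Replace the contract by the feasible TPU contract that buys $z_j+m/p_j$ from type $j$ alone, at price $\theta_j$. The payment term falls by at least $\gamma_2N\delta e$.

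The change in one user's quantity has mean zero and second moment at most $m^2/p_j+m\bar z\le e^2/p_j$. The total quantity thus changes by at most $e\sqrt{N/p_j}$ in expected absolute value. The function $Q\mapsto\min\{b+\gamma_1Q^{-1/2},1\}$ is Lipschitz with constant $1/(2\gamma_1^2)$. So the replacement does not increase the cost once

$$Np_j\ge(2\gamma_1^2\gamma_2\delta)^{-2}.$$

The cost of a single-type contract is continuous in its data size and tends to infinity with it. An optimum is therefore attained, and $\Delta^*=\Delta_1$.

In the definition of $\Lambda_1$, it suffices to take $c$ among the costs and $\tau$ among the delays. For large $N$, the minimum has $G(c,\tau)=G^*$. Since $F_\tau(c)>0$, the pair $(c,\tau)$ is then a preferred type $j$, and $F_\tau(c)=p_j$. Theorem 2(b) gives the formula. ∎

## Appendix VII: Proof of Theorem 4

### A. Upper Bounds

Suppose the market of every deadline has an admissible $x$ with at most $k$ positive values such that

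$$\mathbb Ex=1,\qquad \sup x\le1+J(x),\qquad J(x)\le cJ^*,$$

where $c\ge1$ is a constant. Lemmas 1(b) and 3 then give $\Delta_k\le c\Lambda+Kc\Lambda(c\Lambda+1/N)$. By Theorem 1, $\rho_k\le c$. We now construct such functions.

*One item.* Let $H(q)=2\int_0^q\psi$ and $x_q=\mathbf 1_{(0,q)}/q$. Then $1+J(x_q)=(H(q)+1)/q\ge\sup x_q$. Let $j$ be the minimum of $J(x_q)$ over $0<q\le P$. The ratio $(H(q)+1)/q$ is monotone wherever $H$ is affine. So the largest minimizer is a breakpoint, and its $x_q$ is admissible.

We may assume $j>0$. Put $q_1=1/(1+j)$. Minimality and $H\ge0$ give $H(q)\ge(1+j)(q-q_1)^+$ on $[0,P]$. Let $m$ be the average of $x^*$ over $(q_1,1)$. Integrating over the level sets of $x^*$ gives

$$2\,\mathbb E[\psi x^*]\ge(1+j)\int_{q_1}^1x^*=jm.$$

Conditioning on the two intervals $(0,q_1)$ and $(q_1,1)$ gives

$$\operatorname{Var}x^*\ge\frac{1-q_1}{q_1}(1-m)^2=j(1-m)^2.$$

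Hence $J^*\ge j\big(m+(1-m)^2\big)\ge3j/4$, and $\rho_1\le4/3$.

*Several items.* Put $A=\sqrt{(M-1)^2+1}$ and write $x^*=M-1+A\sin\alpha$. Since $0\le x^*\le M$, the angle $\alpha$ lies in

$$\mathcal I=\Big[-\arcsin\frac{M-1}{A},\ \arcsin\frac1A\Big].$$

This interval has length $\pi/2$ for every $M$. Using $\mathbb Ex^*=1$, we also get

$$J^*=A^2-\mathbb E(x^*-M+1)^2=A^2\,\mathbb E\cos^2\alpha.\tag{6}$$

Partition $\mathcal I$ into at most $k$ intervals. Set $x=0$ where $x^*=0$. On $\{x^*>0\}$, let $x$ be the conditional mean of $x^*$ given this event and the interval containing $\alpha$. Then $x$ is admissible, has mean one, and has at most $k$ positive values. Lemma 2 gives $\sup x\le M\le1+J(x)$. For any function $\sigma$ that is constant on each interval, it also gives

$$J(x)-J^*=\mathbb E(x-x^*)^2\le A^2\,\mathbb E\big(\sin\alpha-\sigma(\alpha)\big)^2.\tag{7}$$

For $\alpha\in[\beta-h,\beta+h]\subseteq[-\pi/2,\pi/2]$, we have $\sin(\alpha-h)\le\sin\beta\le\sin(\alpha+h)$. Equivalently,

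$$\Big|\sin\alpha-\frac{\sin\beta}{\cos h}\Big|\le\tan h\,\cos\alpha.\tag{8}$$

With $k$ equal intervals, (6)–(8) give $\rho_k\le1+\tan^2(\pi/(4k))$.

For the sharp constant, fix $\kappa\in(0,\pi/4)$, let $k$ be large, and put $h=(\pi/4+\kappa)/(k-3)$. The part of $\mathcal I$ within $\kappa$ of $\pm\pi/2$ is empty or one interval of length at most $\kappa$. Cut it into at most $\kappa/h+1$ pieces of length at most $h$. By (8), the squared error there is at most $\tan^2(h/2)\cos^2\alpha\le(h^2/3)\cos^2\alpha$.

Cut the rest of $\mathcal I$ by a grid of spacing $2h$ with a uniformly random shift. This adds at most $\pi/(4h)+2$ pieces, making at most $k$ in total. On each, let $\sigma$ be the sine of the midpoint of its full grid cell. For fixed $\alpha$, that midpoint is $\alpha+\omega$ with $\omega$ uniform on $[-h,h]$. Since $\cos\alpha\ge\sin\kappa$ here,

$$|\sin(\alpha+\omega)-\sin\alpha|\le|\omega|\cos\alpha+\frac{\omega^2}{2}\le|\omega|\cos\alpha\,\Big(1+\frac{h}{2\sin\kappa}\Big).$$

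The mean of $\omega^2$ is $h^2/3$, and some shift does at least as well as the average. By (6) and (7),

$$\rho_k-1\le\frac{h^2}{3}\Big(1+\frac{h}{2\sin\kappa}\Big)^2.$$

Letting $k\to\infty$ and then $\kappa\to0$ gives $\limsup k^2(\rho_k-1)\le\pi^2/48$.

### B. Lower Bounds

In both constructions, all users have one delay $t_0$ with $b(t_0)=1/6$. The lowest cost $\theta_0$ has $w=w(\theta_0)=1/2$, so Assumption 1 holds. Earlier deadlines collect no data, and later ones only increase $b$. It suffices to consider $\tau=t_0$, where $a=0$.

*One item.* Let the costs $\theta_0$ and $\theta_0(1+3/(4N))$ be equally likely. Then $\psi$ takes the values $0$ and $1$, and $x^*$ takes the values $3/2$ and $1/2$. So $J^*=3/4$, and

$$\Lambda=\frac{3w}{16N},\qquad \Lambda_1=w\min\Big\{\frac1{4N},\ \Big(1+\frac3{4N}\Big)^{1/3}-1\Big\}=\frac{w}{4N}+O(N^{-2}).$$

Theorems 1 and 2(b) give $\Delta_1/\Delta^*\to4/3$. Hence $\rho_1=4/3$.

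*Several items.* The function $g(z)=(2-(z-1)^2)^{-3/2}$ is a probability density on $[0,2]$ with mean one, and $\int g^{1/3}=\pi/2$. Let $x^*$ be the decreasing function on $(0,1)$ with this law. Give the costs the increasing quantile function

$$v(q)=\theta_0\Big(1+\frac{3}{2Nq}\int_0^q(2-x^*)\Big).$$

Then $R$ is convex and $\psi=2-x^*$. So $M=2$, and $x^*$ is indeed the water-filling solution. Also $J^*=\mathbb E[2-(x^*-1)^2]=\int g^{1/3}=\pi/2$.

Let $V_n$ be the least mean squared error in approximating $x^*$ by a random variable with at most $n$ values. Zador's theorem [16, Theorem 6.2] states that, for a bounded real random variable with density $g$,

$$\lim_{n\to\infty}n^2V_n=\frac1{12}\Big(\int g^{1/3}\Big)^3.$$

Here the limit is $\pi^3/96$.

Take any feasible contract with at most $k$ nonzero items, and let $x$ be its share function. Put $\hat x=\min\{x,2\}$, which has at most $k+1$ values. Apply Lemma 4 with $\xi=2-\hat x$, so that $\varepsilon\le3/N$ and $\psi-\xi=\hat x-x^*$.

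Wherever $x>\hat x$, we have $\hat x\ge x^*$. Also $\operatorname{Var}\hat x\le\mathbb E(\hat x-1)^2$. The expression in braces in Lemma 4 is therefore at least

$$2\,\mathbb E[(\hat x-x^*)\hat x]+3-\mathbb E\hat x^2=J^*+\mathbb E(\hat x-x^*)^2\ge J^*+V_{k+1}.$$

With Lemma 1(a), this gives $\Delta_k\ge w(J^*+V_{k+1})/(4N)-O(N^{-2})$. Theorem 1 gives $\Delta^*=wJ^*/(4N)+O(N^{-2})$. Letting $N\to\infty$,

$$\rho_k\ge1+\frac{V_{k+1}}{J^*}=1+\frac{\pi^2/48+o(1)}{k^2}.\qquad∎$$
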